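# Causal Discovery from Soft Interventions with Reused Mechanisms: Characterization and Optimal Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-adaptive experimental designs for learning a causal graph over $n$ variables are usually built from separating systems, which require about $\log_2 n$ environments. In this paper, we ask how many environments are needed when a soft intervention can give a variable one of several mechanisms, the same mechanism can recur, and every pair of environments is compared. We show that the answer is sublogarithmic, even with latent confounders and with targets hidden from the learner. Let $d$ bound the size of the c-component of each variable among its ancestors. First, we prove that a design identifies the maximal ancestral graph (MAG) of every such system if and only if it is a $d$-cover-free family in the lattice of partitions of the environments. Second, we determine the optimal number of environments for randomized designs. It is $(1+o(1))\log n/\log\log n$ for $d=1$, and $(2d+o(1))\log n/\log\log n$ for every fixed $d\ge2$. For deterministic designs, the leading constant is $1$ for $d=1$, is $4$ for $d=2$, and lies between $(d-2)^2$ and $d^2$ in general. The lower bounds hold even if the learner is told the targets.

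## 1 Introduction

Observational data usually determine a causal graph only up to an equivalence class. Experiments shrink this class, but each new environment is costly, so one would like to use as few as possible.

The classical answer is logarithmic. Without latent variables, about $\log_2 n$ experiments are sufficient and, in the worst case, necessary [5]. With latents, $O(\log n)$ hard interventions recover the ancestral relations [12], and $\log_2 n$ are necessary for non-adaptive recovery by independence tests [1]. These bounds have a common source. A variable is described by the *subset* of experiments that target it, and different variables need different subsets [9].

Jaber, Kocaoglu, Shanmugam and Bareinboim [10] introduced a finer description. Their interventional targets carry mechanism identifiers, and their Ψ-Markov property compares all pairs of environments. In their Example 8, the targets $\langle\emptyset,\{X^1,Y^1\},\{X^2,Y^1\}\rangle$ orient the edge between $X$ and $Y$, although both variables are targeted in the same experiments. The reason is that $Y$ receives the same mechanism twice and $X$ does not. That work takes the targets as given. Here we ask what happens when the identifiers are *chosen*.

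A variable is then described by a *partition* of the $m$ environments, and there are $m^{(1-o(1))m}$ partitions but only $2^m$ subsets. Without latents, this observation quickly leads to an exact answer in terms of Bell numbers. With latents, a change at one variable can mask a change at another, and the problem becomes an extremal question about families of partitions. Our contributions are as follows:

1. We characterize the designs that identify the MAG of every causal graph of confounding width at most $d$ (Def. 2). The characterization is the same for known and unknown targets.
2. We give a randomized design with $O(\log n/\log\log n)$ environments, and determine the optimal leading constant for every fixed $d$.
3. We determine the optimal constant for deterministic designs when $d\le2$, and within a factor $1+O(1/d)$ in general. Randomization lowers the constant exactly when $d\ge3$.

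All proofs are in Appendices A and B. Appendix C compares the results with earlier work.

## 2 Preliminaries

Bold letters denote sets of variables, $[m]=\{1,\dots,m\}$, and logarithms are in base 2 unless indicated. We write $\ell(n)=\log n/\log\log n$. In asymptotic statements, $d$ is fixed and $n\to\infty$.

**Causal Graphs:** A causal graph $\mathcal D$ over $n\ge2$ observed variables $\mathbf V$ has directed edges, which form no cycle, and bidirected edges, each of which stands for a latent common parent. A *bow* from $U$ to $X$ consists of both $U\to X$ and $U\leftrightarrow X$. A *c-component* is a connected component of the bidirected edges. Every node is its own ancestor. There is no selection bias.

**Ancestral Graphs:** A path is *inducing* if each of its interior nodes is a collider and an ancestor of an endpoint. In $\mathrm{MAG}(\mathcal D)$, two nodes are adjacent if an inducing path joins them. The mark at $X$ on an edge between $X$ and $Y$ is a tail if $X$ is an ancestor of $Y$, and an arrowhead otherwise. The MAG retains all separation and ancestral relations over $\mathbf V$ [16]. A path $\langle X,\dots,W,Z,Y\rangle$ with at least three edges is *discriminating* for $Z$ if $X$ and $Y$ are non-adjacent and each node strictly between $X$ and $Z$ is a collider and a parent of $Y$.

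**Designs:** A *design* is a tuple $\mathcal I=\langle\mathbf I_1,\dots,\mathbf I_m\rangle$ of soft interventional targets with mechanism identifiers. Let $w_V(i)$ identify the mechanism of $V$ in environment $i$, with $0$ for the natural mechanism. Put
$$\mathbf K_{ij}=\{V: w_V(i)\ne w_V(j)\}.$$
The *augmented graph* adds to $\mathcal D$ a node $F_{ij}$ for each pair $i<j$, with an edge into each member of $\mathbf K_{ij}$. Its MAG, with the F-nodes retained, is the *$\mathcal I$-MAG*.

**Ψ-Markov Equivalence:** The available tests are the independences $P_i(\mathbf y|\mathbf w,\mathbf z)=P_i(\mathbf y|\mathbf w)$ and the invariances $P_i(\mathbf y|\mathbf w)=P_j(\mathbf y|\mathbf w)$. As in [10], we work in the sample limit under *c-faithfulness*: an equality holds exactly when the corresponding separation holds in the augmented graph. We use two results of [10].

- **(F1)** [10, Thm. 1] Two pairs $\langle\mathcal D,\mathcal I\rangle$ and $\langle\mathcal D',\mathcal I'\rangle$ are Ψ-Markov equivalent if and only if their $\mathcal I$-MAGs agree on the skeleton, on the unshielded colliders, and on the collider status of the discriminated node of every path that is discriminating in both. Equivalent pairs give the same answers to all tests.
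- **(F2)** [10, Alg. 1, Thms. 2 and 3] From the test answers alone, Ψ-FCI returns the skeleton of the $\mathcal I$-MAG with all unshielded colliders oriented. Each mark in its output is either correct or a circle.

**Learners:** A *learner* receives the design and all test answers, and outputs a MAG. Designs are non-adaptive. They may be random, but they do not depend on $\mathcal D$ or on the data.

## 3 Designs that Identify the Ancestral Graph

The sets $\mathbf K_{ij}$ depend only on which environments share a mechanism, which motivates the first definition.

**Definition 1** (Mechanism Partition). *The partition $\pi_V$ of $[m]$ places $i$ and $j$ in one block if $w_V(i)=w_V(j)$. For a set $\mathbf S$, let $\pi_{\mathbf S}=\bigwedge_{U\in\mathbf S}\pi_U$ be the common refinement.*

Every assignment of partitions to variables is realized by a design whose first environment is observational. The count $m$ includes that environment. Next, we measure how far confounding can spread a mechanism change.

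**Definition 2** (Confounding Width). *Let $\mathbf C(Y)$ be the c-component of $Y$ in the subgraph induced by the ancestors of $Y$. The confounding width of $\mathcal D$ is $\max_Y|\mathbf C(Y)|$. The class of graphs over $\mathbf V$ of width at most $d$ is denoted $\mathcal G_{n,d}$.*

The class $\mathcal G_{n,d}$ contains every graph whose c-components have at most $d$ nodes. It restricts neither the degrees nor the number of latents. In particular, $\mathcal G_{n,1}$ consists of all ancestral graphs, that is, graphs in which no bidirected edge joins a node to one of its ancestors.

**Lemma 1.** *The subgraph of the $\mathcal I$-MAG over $\mathbf V$ is $\mathrm{MAG}(\mathcal D)$. Its other edges are the edges $F_{ij}\to Y$ with $\mathbf K_{ij}\cap\mathbf C(Y)\neq\emptyset$.*

In words, the learner sees at $Y$ the partition $\pi_{\mathbf C(Y)}$ in place of $\pi_Y$. This is harmful when that partition masks all the changes of a neighbor.

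**Definition 3** (Cover-Free Design). *A set $\mathbf S$ covers a variable $V\notin\mathbf S$ if $\pi_{\mathbf S}$ refines $\pi_V$, that is, if every $\mathbf K_{ij}$ containing $V$ meets $\mathbf S$. A design is $d$-cover-free if no variable is covered by a set of at most $d$ others.*

Let **Ψ-MAG** be the following learner: run Ψ-FCI, delete the F-nodes, and replace every remaining circle by a tail. It never looks at the design.

**Proposition 1.** *If no set $\mathbf C(Y)$ covers a variable outside it, then Ψ-MAG returns $\mathrm{MAG}(\mathcal D)$.*

Conversely, a cover can make causation indistinguishable from confounding.

**Example 1.** *Let $w_X=(0,0,1,1)$, $w_U=(0,1,0,1)$ and $w_V=(0,1,1,0)$. No partition refines another, so the design identifies the MAG of every ancestral graph over $\{U,V,X\}$. However, $\{U,X\}$ covers $V$. If there is a bow from $U$ to $X$, then every F-node is adjacent to $X$. Adding $V\to X$ to this bow, or adding $V\leftrightarrow X$, gives the same test answers.*

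**Theorem 1** (Design Characterization). *For a design $\mathcal I$ and $d\ge1$, the following are equivalent:*

1. *$\mathcal I$ is $d$-cover-free;*
2. *Ψ-MAG returns $\mathrm{MAG}(\mathcal D)$ for every $\mathcal D\in\mathcal G_{n,d}$;*
3. *whenever $\mathcal D,\mathcal D'\in\mathcal G_{n,d}$ and $\langle\mathcal D,\mathcal I\rangle$ is Ψ-Markov equivalent to $\langle\mathcal D',\mathcal I\rangle$, the two graphs have the same MAG.*

Condition 2 concerns unknown targets and condition 3 concerns known ones. Thus, revealing the targets does not enlarge the set of designs that identify the whole class.

### 3.1 Markovian and Ancestral Cases

Let $B_m$ be the Bell number, which counts the partitions of $[m]$. Let $A_m$ be the largest size of a family of partitions of $[m]$ in which none refines another.

**Corollary 1.** *(a) A design distinguishes every two DAGs without latents, with known or unknown targets, if and only if its partitions are pairwise distinct. The optimal number of environments is $\min\{m:B_m\ge n\}$.*

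*(b) The optimal number of environments for identifying the MAG of every graph in $\mathcal G_{n,1}$ is $\min\{m:A_m\ge n\}$.*

The number $A_m$ is the subject of a problem of Rota [2]. It is at least every Stirling number $S(m,k)$.

**Example 2.** *Let $n=20{,}000$. Without latents, the optimum is 9 environments, since $B_8=4140$ and $B_9=21147$. For ancestral graphs, 10 suffice, since $S(10,5)=42525$. With one interventional mechanism per variable, only $2^{m-1}$ partitions are available, and at least 16 environments are needed in both cases.*

## 4 Design Algorithm: Correctness and Optimality

Algorithm 1 draws the mechanisms independently and hands only the resulting distributions to the learner.

> **Algorithm 1** Random Mechanism Design
>
> **Input:** number of environments $m$, number of mechanisms per variable $q\ge2$
> **Output:** a MAG over $\mathbf V$
>
> 1. Draw every $w_V(i)$ independently and uniformly from $\{0,\dots,q-1\}$.
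> 2. For each $V$, permute its identifiers so that $w_V(1)=0$.
> 3. Obtain the distributions $P_1,\dots,P_m$ of this design.
> 4. Return the output of Ψ-MAG on $\langle P_1,\dots,P_m\rangle$.

**Theorem 2** (Correctness). *Let $q\ge 2$ and $0<\delta<1$.*

1. *If $m\ge q^d+\log_q(n^2/\delta)$, then for every $\mathcal D\in\mathcal G_{n,d}$, Algorithm 1 returns $\mathrm{MAG}(\mathcal D)$ with probability at least $1-\delta$.*
2. *If $m\ge q^d+d\log_q(2n)+1$, then there is a $d$-cover-free design with $m$ environments and at most $q$ mechanisms per variable.*

The two terms pull in opposite directions. More mechanisms distinguish more variables, but with too many, no two environments agree on all of $\mathbf C(Y)$. The choice
$$q=\Big\lfloor\big(\log n/(\log\log n)^2\big)^{1/d}\Big\rfloor,\qquad \delta=1/\log n \tag{1}$$
has $q^d=o(\ell(n))$ and $\log_q n=(d+o(1))\ell(n)$. It gives $(2d+o(1))\ell(n)$ environments in part 1 and $(d^2+o(1))\ell(n)$ in part 2.

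### 4.1 Optimality of the Randomized Design

Our main result is that, for $d\geq2$, no design improves on the leading constant of Algorithm 1. This holds with any number of mechanisms and any dependence among them.

**Theorem 3** (Sharp Threshold). *Let $c_1=1$ and $c_d=2d$ for $d\ge2$. Fix $d\ge1$ and $0<\varepsilon<1$.*

1. *There is a random design with at most $(c_d+\varepsilon)\ell(n)$ environments under which Ψ-MAG succeeds with probability $1-o(1)$, uniformly over $\mathcal G_{n,d}$.*
2. *There is a distribution over $\mathcal G_{n,d}$ under which every learner, using any deterministic or random design with at most $(c_d-\varepsilon)\ell(n)$ environments, returns the correct MAG with probability $o(1)$.*

### 4.2 Deterministic Designs

Let $m^*(n,d)$ be the least number of environments in a single design that identifies the MAG of every graph in $\mathcal G_{n,d}$. By Thm. 1, it is the least size of a $d$-cover-free design.

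**Theorem 4** (Deterministic Designs). *We have $m^*(n,1)=(1+o(1))\ell(n)$. For every fixed $d\ge2$,*
$$\max\Big\{\frac{d^2+d+2}{2},\ (d-2)^2\Big\}-o(1)\ \le\ \frac{m^*(n,d)}{\ell(n)}\ \le\ d^2+o(1).$$
*In particular, $m^*(n,2)=(4+o(1))\ell(n)$.*

Since $(d^2+d+2)/2>2d$ for $d\ge3$, randomization lowers the leading constant exactly when $d\ge3$. We have not determined the exact deterministic constant in that range.

## 5 Conclusion

We studied the choice of mechanism identifiers as a problem of experimental design. The designs that identify the MAG are the cover-free families of partitions. For bounded confounding width, they need only $\Theta(\log n/\log\log n)$ environments, and we found the exact leading constant for randomized designs.

These results count environments in the sample limit. They assume that many variables can be targeted at once and that mechanisms can be reproduced exactly. The lower bounds concern non-adaptive designs and the tests of the Ψ-Markov property. Finite-sample costs, adaptive designs, and the deterministic constant for $d\ge3$ remain open.

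# Supplementary Material

## A Proofs of Section 3

*Proof of Lemma 1.* An F-node is never a collider, so it is not an interior node of an inducing path. Augmentation also preserves ancestry over $\mathbf V$. This proves the first claim.

An F-node has no proper ancestors, so no inducing path joins two F-nodes. For the same reason, the interior nodes $Z_1,\dots,Z_k$ of an inducing path from $F_{ij}$ to $Y$ are all ancestors of $Y$. If $k=0$, then $Y\in\mathbf K_{ij}$. Otherwise, acyclicity excludes $Y\to Z_k$, and the path is
$$F_{ij}\to Z_1\leftrightarrow\dots\leftrightarrow Z_k\leftrightarrow Y.$$
Hence $Z_1\in\mathbf K_{ij}\cap\mathbf C(Y)$. Conversely, any member of this intersection gives an inducing path and makes $F_{ij}$ an ancestor of $Y$. □

*Proof of Proposition 1.* Consider an edge of $\mathrm{MAG}(\mathcal D)$ between $Y$ and $V$ with an arrowhead at $V$. Then $V$ is not an ancestor of $Y$, so $V\notin\mathbf C(Y)$. By assumption, some $\mathbf K_{ij}$ contains $V$ and misses $\mathbf C(Y)$. By Lemma 1, $\langle F_{ij},V,Y\rangle$ is an unshielded collider. By (F2), Ψ-FCI therefore finds every arrowhead of $\mathrm{MAG}(\mathcal D)$ and places no wrong mark. All remaining circles over $\mathbf V$ stand for tails. □

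Our lower bounds with latents use one family of graphs. A graph is *two-layer* with *sinks* $\mathbf X$ if the sinks have no children, every two sinks are joined by a bidirected edge, and every edge has an endpoint in $\mathbf X$. In such a graph, $\mathbf C(U)=\{U\}$ for $U\notin\mathbf X$. For a sink $X$, the set $\mathbf C(X)$ consists of $X$ and the variables with a bow to $X$.

**Lemma 2.** *Let $\mathcal D$ be two-layer. Suppose that a non-sink $V$ is joined to a sink $X$ by exactly one edge, and that $\mathbf C(X)$ covers $V$. Obtain $\mathcal D'$ by switching this edge between $V\to X$ and $V\leftrightarrow X$. Then $\langle\mathcal D,\mathcal I\rangle$ and $\langle\mathcal D',\mathcal I\rangle$ are Ψ-Markov equivalent, and their MAGs differ exactly in the mark at $V$ on this edge.*

*Proof.* In a two-layer graph, a sink is not a proper ancestor of any node, so it is not interior to an inducing path. Non-sinks are pairwise non-adjacent. Hence an inducing path with an interior node joins two sinks, which are already adjacent. Both MAGs thus have the skeleton of $\mathcal D$. The sets $\mathbf C(\cdot)$ are also the same in both graphs. By Lemma 1, the two $\mathcal I$-MAGs differ only in the stated mark.

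Every other neighbor of $V$ is a sink or an F-node. Such a sink is adjacent to $X$ by construction, and such an F-node is adjacent to $X$ because $\mathbf C(X)$ covers $V$. So no unshielded triple centered at $V$ uses the changed mark.

A discriminating path for $V$ requires a neighbor of $V$ that is a collider and has a child. F-nodes are not colliders and sinks have no children, so there is no such path. The marks at all other nodes are unchanged, and (F1) applies. □

*Proof of Theorem 1.* Prop. 1 gives (1)⇒(2). Equivalent pairs give the same input to Ψ-MAG, so (2)⇒(3).

Suppose that (1) fails, so some $\mathbf S$ with $|\mathbf S|\le d$ covers $V$. We may take $\mathbf S$ non-empty. Choose $X\in\mathbf S$ as the only sink, add a bow to $X$ from each other member of $\mathbf S$, and add $V\leftrightarrow X$. Then $\mathbf C(X)=\mathbf S$, and Lemma 2 gives two graphs in $\mathcal G_{n,d}$ that violate (3). □

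*Proof of Corollary 1.* Part (b) is Thm. 1 with $d=1$.

For (a), let $X,Y$ be adjacent and $\pi_X\ne\pi_Y$. Some F-node $F$ is adjacent to exactly one of them, say $X$. The unshielded triple $\langle F,X,Y\rangle$ is a collider if and only if $Y\to X$. By (F1), distinct partitions therefore determine the DAG, whatever targets are attributed to a competing DAG.

If $\pi_X=\pi_Y$, consider the DAGs whose only edges are $X\to Y$ and $Y\to X$, respectively. Every F-node is adjacent to both variables or to neither. The augmented DAGs have the same skeleton and unshielded colliders. A discriminated collider requires a bidirected edge, so (F1) shows that the pairs are equivalent. □

## B Proofs of Section 4

*Proof of Theorem 2.* Step 2 of the algorithm does not change the partitions, so we ignore it. Let $|\mathbf S|\le d$ and $V\notin\mathbf S$. Given the words $w_U$ for $U\in\mathbf S$, the partition $\pi_{\mathbf S}$ has some number $t\le q^d$ of blocks. The word $w_V$ is constant on each block with probability $q^{t-m}$. Thus $\mathbf S$ covers $V$ with probability at most $p=q^{q^d-m}$.

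For part 1, the hypothesis of Prop. 1 fails with probability at most $n^2p\le\delta$.

For part 2, draw $2n$ words. Each is covered by some set of at most $d$ others with probability at most $(2n)^dp\le1/2$. In some outcome at least $n$ words are not covered. Keep $n$ of them. □

### B.1 Forcing a Cover

Below, $m$ is large, and implicit constants may depend on $d$, $k$ and $\varepsilon$. For a partition $\rho$ of $[m]$, let $\rho(i)$ be the block containing $i$, and define
$$\Lambda(\rho)=\sum_{i=1}^m\log|\rho(i)|,\qquad h(V|\rho)=\Lambda(\rho)-\Lambda(\rho\wedge\pi_V).$$
The one-block partition has $\Lambda=m\log m$. We say that $\mathbf S$ *covers $V$ over $\rho$* if $\rho\wedge\pi_{\mathbf S}$ refines $\pi_V$.

We repeatedly attach a binary string, called a *record*, to each variable. If records have at most $T$ bits, then all but at most $2^{T+1}$ variables share their record with another variable.

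**Lemma 3.** *Fix $k\ge1$. Let $\mathbf B$ be a non-empty set of variables, none of which is covered over $\rho$ by at most $k$ other members of $\mathbf B$.*

*(a) If $h(V|\rho)\le t$ for all $V\in\mathbf B$, then $\log|\mathbf B|\le t/k+O(m\log\log m)$.*

*(b) If $k\ge2$, then $\log|\mathbf B|\le\Lambda(\rho)/4+O(m\log\log m)$.*

*Proof.* Put $\sigma_V=\rho\wedge\pi_V$, $b_i=\log|\rho(i)|$ and $a_i=\lfloor b_i-\log|\sigma_V(i)|\rfloor$. The vector $(a_i)$ takes at most $(1+\log m)^m$ values as $V$ varies. At a cost of $O(m\log\log m)$ in $\log|\mathbf B|$, assume that it is the same for all $V\in\mathbf B$. Then
$$2^{b_i-a_i-1}<|\sigma_V(i)|\le2^{b_i-a_i}. \tag{2}$$

Split each block of $\rho$ into *regions* according to the value of $a_i$. Within a region, write $a,b$ for $a_i,b_i$. Regions do not depend on $V$. By (2), each is a union of fewer than $2^{a+1}$ blocks of $\sigma_V$. Give these blocks distinct *names* of $a+1$ bits, and let each environment inherit the name of its block. Two environments of one region share a block of $\sigma_V$ exactly when their $V$-names agree.

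**(a)** Cut each name into $k$ pieces of length at most $a/k+1$, at positions that depend only on $a$. The $j$-th record of $V$ lists the $j$-th pieces at all environments. It has at most $t/k+m$ bits, since $\sum_i a_i\le t$.

If $|\mathbf B|>k2^{t/k+m+1}$, then some $V$ shares its $j$-th record with a variable $U_j\ne V$, for every $j$. Two environments that share a block of every $\sigma_{U_j}$ lie in one region, and their $V$-names agree piece by piece. So the $U_j$ cover $V$ over $\rho$, a contradiction.

**(b)** Call a region *low* if $a\le b/2$, and *high* otherwise. For each $V$, define its *active* environments as follows. All environments of low regions are active. In each high region, activate whole blocks of $\sigma_V$, one at a time, until at least half of the region is active.

By (2), the active part of a high region exceeds half of it by at most $2^{b/2}$ environments. A block of $\rho$ has at most $b+1$ regions, and $(b+1)^22^{b/2}=O(2^b)$. So, when summing costs of $O(b+1)$ bits per environment, we may treat exactly half of each high region as active, with total error $O(m)$.

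Split each name into a *head* and a *remainder*. The head consists of the first $\lceil a/2\rceil$ bits in a low region, and of the first $\lceil b/2\rceil$ bits in a high region.

*First record.* Record the active set and the heads at the active environments. The length is at most
$$\sum_{i\text{ low}}\frac{b_i}{4}+\frac12\sum_{i\text{ high}}\frac{b_i}2+O(m)=\frac{\Lambda(\rho)}4+O(m).$$
Discard the variables whose first record is unique. For each remaining $V$, choose $U_V\neq V$ with the same first record. The active set of $V$ is then also a union of blocks of $\sigma_{U_V}$.

*Second record.* Let $r=\lceil\log\log m\rceil$. Give each inactive block of $\sigma_V$ a *hash* of $\lceil b-a\rceil+r$ bits. Call an inactive environment $i$ *exceptional* if some $i'\in\sigma_{U_V}(i)\setminus\sigma_V(i)$ has the same hash. For independent uniform hashes, (2) applied to $U_V$ bounds the probability of this by $2^{-r}$. Fix hashes for which at most $m/\log m$ environments are exceptional.

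Record the active set, the remainders at the active environments, the hashes at the inactive ones, the exceptional set, and the full names on the exceptional set. The length is at most
$$\sum_{i\text{ low}}\frac{b_i}4+\frac12\sum_{i\text{ high}}\Big[\Big(a_i-\frac{b_i}2\Big)+(b_i-a_i)\Big]+O(rm)=\frac{\Lambda(\rho)}4+O(m\log\log m).$$

*The cover.* Suppose that two remaining variables $V\ne V'$ have the same second record. Let $i,i'$ share a block of $\sigma_{U_V}$ and a block of $\sigma_{V'}$. They lie in one region, and are both active or both inactive.

- If they are active, their $V$-heads agree through $U_V$, and their $V$-remainders agree through $V'$.
- If they are inactive, their $V$-hashes agree through $V'$. If their $V$-names differed, both would be exceptional. But then their $V$-names would equal their $V'$-names, which agree.

Thus $\{U_V,V'\}$ covers $V$ over $\rho$, a contradiction. So the second records are distinct, and $|\mathbf B|$ is at most the number of first records plus the number of second records. □

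### B.2 Proof of Theorem 3

Part 1 follows from Thm. 2 and (1). We use part 1 of that theorem for $d\ge2$ and part 2 for $d=1$.

For part 2, we give a distribution over graphs that does not depend on the design. By averaging, it suffices to bound the success probability uniformly over fixed designs. A learner can ignore extra environments, so assume $m=\lfloor(c_d-\varepsilon)\ell(n)\rfloor$. Then
$$m\log m=(c_d-\varepsilon+o(1))\log n,\qquad m\log\log m=o(\log n).$$
We first treat $d\ge2$.

**The random graph.** Draw $d-2$ variables independently and uniformly, and let $\mathbf A$ be the set drawn. Give every other variable an independent uniform role: *sink*, *partner* or *probe*. Each sink $X$ independently chooses a uniform partner $W(X)$, if there are any partners. Form the two-layer graph with these sinks and the following additional edges:

- a bow to each sink $X$ from every member of $\mathbf A\cup\{W(X)\}$;
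- for each probe $V$ and sink $X$, either $V\to X$ or $V\leftrightarrow X$, according to an independent fair coin.

Here $\mathbf C(X)=\mathbf A\cup\{W(X),X\}$, so the width is at most $d$.

Call a probe–sink pair $(V,X)$ *ambiguous* if $\mathbf C(X)$ covers $V$, and let $z$ count these pairs. Ambiguity does not depend on the coins. Condition on everything except the coins of the ambiguous pairs. By repeated use of Lemma 2, the $2^z$ equally likely graphs have distinct MAGs and identical test answers. Hence the success probability is at most $\mathbb E[2^{-z}]$.

**The effect of $\mathbf A$.** Put $\lambda=m\log m/(2d)$ and $\eta=\varepsilon/(8d)$. For large $n$,
$$2^{\lambda+O(m\log\log m)}=n^{1-4\eta+o(1)}<n^{1-3\eta}.$$
A *covering triple* for $\rho$ is a triple $(V,W,X)$ of distinct variables such that $\{W,X\}$ covers $V$ over $\rho$. Call $\rho$ *weak* if there is a set $\mathbf B$ of at least $n^{1-\eta}$ variables in which every subset of size at least $n^{1-3\eta}$ contains a covering triple. Refinements of weak partitions are weak.

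A cover by fewer than two variables can be padded to a covering triple. So Lemma 3 with $k=2$ shows that $\rho$ is weak in each of two cases:

- at least $n^{1-\eta}$ variables have $h(V|\rho)\le2\lambda$;
- $\Lambda(\rho)\le4\lambda$.

Reveal the $d-2$ draws in order, and let $\rho$ be the common refinement of the partitions drawn so far. Initially $\Lambda(\rho)=2d\lambda$. While $\rho$ is not weak, the next draw lowers $\Lambda(\rho)$ by more than $2\lambda$, except with probability at most $n^{-\eta}$. After $d-2$ such decreases, $\Lambda(\rho)\le4\lambda$. Therefore $\pi_{\mathbf A}$ is weak with probability at least $1-dn^{-\eta}$.

Fix such an $\mathbf A$ with its set $\mathbf B$, and put $\mathbf B'=\mathbf B\setminus\mathbf A$.

**Many covering triples.** Let $g=\lfloor n^{3\eta/2}\rfloor$. Take a maximal collection $\mathcal T$ of covering triples in $\mathbf B'$ such that any two share at most one variable and each variable lies in at most $g$ of them.

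We claim that at least half of the members of $\mathbf B'$ lie in exactly $g$ triples. Otherwise, join two variables when they share a triple. This graph has maximum degree at most $2g$. The variables lying in fewer than $g$ triples then contain an independent set of size at least
$$|\mathbf B'|/(4g+2)\ge n^{1-3\eta}.$$
That set contains a covering triple, which could be added to $\mathcal T$. This proves the claim, and hence
$$|\mathcal T|\ge g|\mathbf B'|/6=\Omega(n^{1+\eta/2}).$$

**Many ambiguous pairs.** Call $(V,W,X)\in\mathcal T$ *aligned* if its members are a probe, a partner and a sink, in this order. This has probability $1/27$. Each triple meets at most $3g$ triples, so the number of aligned triples has variance at most $3g|\mathcal T|$. By Chebyshev's inequality, at least $|\mathcal T|/54$ triples are aligned, except with probability $O(g/|\mathcal T|)=o(1)$.

Fix such roles. Let $p_X$ be the probability that $(V,W(X),X)$ is an aligned triple for some $V$. These events are independent across sinks, and each produces a different ambiguous pair. Aligned triples have distinct pairs $(W,X)$, so $\sum_Xp_X\ge|\mathcal T|/(54n)$. Conditionally on $\mathbf A$ and the roles,
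$$\mathbb E[2^{-z}]\le\prod_X(1-p_X/2)\le\exp\big(-|\mathcal T|/(108n)\big)=o(1).$$
This proves part 2 for $d\ge2$.

**The case $d=1$.** Use the same random graph with $\mathbf A=\emptyset$ and no bows. There are at most $m^m=o(n)$ partitions. So there are at least $(n-m^m)/2$ disjoint pairs of variables with equal partitions. Independently, each becomes a probe–sink pair, and hence ambiguous, with probability $2/9$. Again $\mathbb E[2^{-z}]=o(1)$. □

### B.3 Proof of Theorem 4

The upper bounds follow from Thm. 2 and (1). For the lower bounds, fix a $d$-cover-free design. Its partitions are distinct, so $n\le m^m$. This settles $d=1$ and shows that $m\to\infty$. For $d\geq 2$, it suffices to prove
$$\kappa\log n\le(1+o(1))\,m\log m$$
for each of the two claimed constants $\kappa$.

**The constant $(d^2+d+2)/2$.** Put $\mu=\log n-Cm\log\log m$ for a sufficiently large constant $C$. We choose $d-2$ variables greedily. Let $\rho_j$ be the common refinement of the partitions of the first $j$.

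None of the other $n-j$ variables is covered over $\rho_j$ by at most $d-j$ of the rest. By Lemma 3(a), one of them has $h(V|\rho_j)\ge(d-j)\mu$, and we choose it next. At the end, Lemma 3(b) gives $\Lambda(\rho_{d-2})\ge4\mu$. Summing,
$$m\log m\ge\Big(4+\sum_{s=3}^ds\Big)\mu=\frac{d^2+d+2}2\,\mu.$$

**The constant $(d-2)^2$.** This is trivial for $d=2$. For $d\ge3$, apply the next lemma with $k=d-2$ and let $\varepsilon\to0$. □

**Lemma 4.** *Fix $k\ge1$ and $0<\varepsilon\le1/k^2$. Every $(k+2)$-cover-free design satisfies*
$$\log n\le(1+\varepsilon)\frac{m\log m}{k^2}+O(m\log\log m).$$

*Proof.* Relabel the mechanisms so that all words take values in $[m]$. We first find $k$ variables that nearly cover a variable $V$, and then use two more to complete the cover.

Each variable has $k$ records, initially empty, which grow in rounds. The *$j$-cell* of $V$ is the set of variables whose $j$-th record has agreed with that of $V$ at every step. Define
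$$L_j(V,i)=\{w_U(i):U\text{ in the }j\text{-cell of }V\},\qquad\beta_j(V,i)=\log|L_j(V,i)|.$$
These lists only shrink. Environment $i$ is *settled* for $V$ if one of its $k$ lists is a singleton. The potential
$$\Phi=\frac1n\sum_V\sum_{j,i}\beta_j(V,i)$$
lies in $[0,km\log m]$. In the following description of a round, $L_j$ and $\beta_j$ denote the values at the start of that round.

**Step 1: settle the cheap environments.** Call $i$ *cheap* for $V$ if it is unsettled and $\sum_j\beta_j(V,i)\le(1+\varepsilon)\log m$. Distribute the cheap environments of $V$ among the indices $j\in[k]$. Append to the $j$-th record the set assigned to $j$ and, for each $i$ in that set, the position of $w_V(i)$ in $L_j(V,i)$. All cheap environments become settled.

To choose the distribution, assign each cheap $i$ independently to $j$ with probability proportional to $1/\beta_j(V,i)$. Up to one bit of rounding, the expected cost of $i$ to each record is
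$$\Big(\sum_j\frac1{\beta_j(V,i)}\Big)^{-1}\le\frac1{k^2}\sum_j\beta_j(V,i)\le\frac{(1+\varepsilon)\log m}{k^2}.$$
The total cost to a record has variance $O(m\log^2m)$. By Chebyshev's inequality, some assignment keeps all $k$ totals within $m$ of their means, and we use it.

An environment is cheap for $V$ at most once. So, over $R$ rounds, Step 1 adds at most $(1+\varepsilon)m\log m/k^2+O(Rm)$ bits to each record.

**Step 2: test for termination.** Use the cells obtained after Step 1. Draw $V$ uniformly. Given $V$, draw $U_1,\dots,U_k$ independently, with $U_j$ uniform in the $j$-cell of $V$. Let $\tau_j=\pi_{U_1}\wedge\dots\wedge\pi_{U_j}$, and let $\tau_0$ have one block.

Call $i$ *bad* if it is still unsettled for $V$ and $|\tau_k(i)|\ge\log m$. Stop if the expected number of bad environments is at most $\varepsilon m/4$.

**Step 3: shrink the lists.** For a partition $\tau$ and a variable $U$, call a block of $\tau\wedge\pi_U$, and each of its elements, *large* if the block has at least $\log m$ elements. Put
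$$a_i(\tau,U)=\Big\lfloor\log\frac{|\tau(i)|}{|(\tau\wedge\pi_U)(i)|}\Big\rfloor.$$
The *$\tau$-summary* of $U$ consists of the set of large environments, all the numbers $a_i$, and the least element of each large block together with the value of $w_U$ there. There are at most $m/\log m$ large blocks, so the summary fits in a string of fixed length $O(m\log\log m)$.

Given $\tau$, the summary confines $w_U(i)$ at a large $i$ to fewer than $2^{a_i+1}$ values. Indeed, $w_U(i)$ is the value recorded for a block inside $\tau(i)$ with the same number $a_i$. Such blocks are disjoint, and each has more than $|\tau(i)|2^{-a_i-1}$ elements. Define
$$G_j(\tau,U)=\sum_{i\text{ large}}\max\{0,\ \beta_j(U,i)-a_i(\tau,U)-1\}.$$
For each $j$ and each $j$-cell, choose one partition $\tau$ that maximizes the average of $G_j(\tau,U)$ over the cell. Append each member's $\tau$-summary to its $j$-th record. This ends the round.

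**The number of rounds.** In the experiment of Step 2, the $j$-cell of $V$ is chosen with probability proportional to its size. Given that cell, $U_j$ is uniform in it and independent of $\tau_{j-1}$. By the choice of the maximizers, a full round therefore lowers $\Phi$ by at least
$$\sum_j\mathbb E\,G_j(\tau_{j-1},U_j).$$

Consider a bad environment $i$.

- It is large for every pair $(\tau_{j-1},U_j)$, since $\tau_j(i)\supseteq\tau_k(i)$.
- By telescoping, $\sum_ja_i(\tau_{j-1},U_j)\le\log m$.
- It was neither settled nor cheap at the start of the round, so $\sum_j\beta_j(U_j,i)=\sum_j\beta_j(V,i)>(1+\varepsilon)\log m$.

Hence each full round lowers $\Phi$ by at least $(\varepsilon m/4)(\varepsilon\log m-k)\ge\varepsilon^2m\log m/8$. There are at most $8k/\varepsilon^2$ full rounds. When the process stops, every record has at most
$$T=(1+\varepsilon)\frac{m\log m}{k^2}+Cm\log\log m$$
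bits, where $C$ is a sufficiently large constant. Suppose, for a contradiction, that $n>8k2^T$.

**A near cover.** In the last execution of Step 2, $\Pr(U_j=V)$ equals the number of $j$-cells divided by $n$, which is at most $1/(4k)$. By Markov's inequality, more than $\varepsilon m$ environments are bad with probability at most $1/4$. So at least $n/2$ variables $V$ admit $U_1,\dots,U_k\ne V$ with at most $\varepsilon m$ bad environments. Fix such a choice for each of them.

On the non-bad environments of any block of $\tau_k$, the word $w_V$ takes at most $\log m$ values. This is clear if the block has fewer than $\log m$ elements. Otherwise those environments are settled, so at each of them $w_V$ agrees with some $w_{U_j}$. The words $w_{U_j}$ are constant on the block, which leaves at most $k\le\log m$ values.

**Completing the cover.** For each of these variables $V$, form a new record from its bad set and the values of $w_V$ on that set. It has at most $\varepsilon m\log m+O(m)\le T$ bits. Discard the at most $2^{T+1}$ variables for which this record is unique. For each remaining $V$, choose $U_{k+1}\ne V$ with the same record, and put $\tau'=\tau_k\wedge\pi_{U_{k+1}}$. The bad environments in a block of $\tau'$ carry a single value of $w_V$. Thus $w_V$ takes at most $1+\log m$ values on each block of $\tau'$.

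Next, choose a map $\varphi_V:[m]\to\{0,1\}^s$, where $s=\lceil3\log(1+\log m)\rceil$. Call a block of $\tau'$ *exceptional* if $\varphi_V$ is not injective on the values that $w_V$ takes there. For a uniformly random map, this has probability at most $1/\log m$. Fix a map for which the exceptional blocks contain at most $m/\log m$ environments in total.

The final record of $V$ consists of the word $(\varphi_V(w_V(i)))_{i\in[m]}$, the union of the exceptional blocks, and the values of $w_V$ on that union. It has $O(m\log\log m)\le T$ bits. More than $2^{T+1}$ variables remain, so two of them, $V\ne V'$, have the same final record.

Let $i,i'$ share a block of the partition $\tau'$ chosen for $V$, and a block of $\pi_{V'}$. If the block of $\tau'$ is exceptional, then
$$w_V(i)=w_{V'}(i)=w_{V'}(i')=w_V(i').$$
Otherwise,
$$\varphi_V(w_V(i))=\varphi_{V'}(w_{V'}(i))=\varphi_{V'}(w_{V'}(i'))=\varphi_V(w_V(i')),$$
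and injectivity gives $w_V(i)=w_V(i')$. So $\{U_1,\dots,U_{k+1},V'\}$ covers $V$, a contradiction. Therefore $n\le8k2^T$. □

## C Connections with Previous Work

### C.1 Jaber et al. [10] and Kocaoglu et al. [11]

The F-nodes for pairs of environments come from [11], where each variable has one interventional mechanism. Mechanism identifiers, Ψ-FCI, and the observation that identifiers can orient additional edges come from [10].

A sublogarithmic design needs both a growing supply of mechanisms and their reuse. With at most $q$ mechanisms per variable, distinct partitions require $m\ge\log_qn$.

Suppose instead that no interventional mechanism is used twice, and let $E_V$ be the set of environments that target $V$. Two different environments that agree on $\mathbf S$ then both lie outside $\bigcup_{U\in\mathbf S}E_U$. So $\mathbf S$ covers $V$ whenever this union contains $E_V$. By Thm. 1, the sets $E_V$ must form an ordinary cover-free family. For $d\ge2$ and large $n$, this forces $m=\Omega(d^2\log n/\log d)$ [4].

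### C.2 Bounds on the Number of Experiments

The designs in [1, 5, 9, 12] specify only which variables are targeted, so their lower bounds do not apply to designs that exploit mechanism identifiers. Hou et al. [7] identify the MAG from $n$ single-target soft interventions, allowing selection bias and unbounded width, and show that $n$ such interventions can be necessary.

Smaller counts are known in other models. Hu et al. [8] use $O(\log\log n)$ randomized, adaptive experiments without latents. Montagna and Locatello [14] use two auxiliary environments under structural assumptions that include invertible mechanisms.

Partitions of environments by mechanism appear in Mameche et al. [13]. Perry et al. [15] analyze pairwise comparisons under random sparse shifts, without confounding within environments. Both works take the environments as given.

### C.3 Combinatorial Tools

The use of shared records follows the own-subset method of Erdős, Frankl and Füredi [6]. Lemma 3(a) adapts the splitting argument for frameproof codes [17], and the greedy step in B.3 is analogous to the recursive bound of [4]. Lemma 2 is an instance of a Markov-preserving mark change [18]. In database terms, a cover is a functional dependency among the columns of a table, and such dependencies in random tables are studied in [3]. To our knowledge, Lemmas 3(b) and 4, and the resulting thresholds, are new.
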